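\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm}
\newtheorem{definition}{Definition}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newcommand{\ex}{\mathsf{E}}
\newcommand{\pr}{\mathsf{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Sm}{S_{\rm mult}}
\newcommand{\Ss}{S_{\rm set}}

\begin{document}

\title{The Exact Cost of a Merge in Hierarchical Stitching for Coded Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The hierarchical stitching algorithm of Lin, Chang and Chang rebuilds the codewords of $K$ users by repeatedly merging two lists of fragments. We study the best probability of a correct merge, over all codes and decoders, as $K\to\infty$. Suppose that the merge has $\log_2(K/c)$ parity bits and that the multiplicities of the fragments are known. At every rate above $1/2$, this probability stays away from zero for $c<1$ and vanishes for $c\ge1$, although the counting bound only excludes $c>e$. For $c<1$, its limit is $\sqrt{(1-c)e^c}$ at rates above $3/4$. On three intervals of lower rates it has larger explicit limits, attained by codes built from generalized polygons. We also find the limit when multiplicities are hidden, at rates above $1/2$ other than $3/4$. Finally, we find it for a whole tree of fixed depth with long sub-blocks, when each merge uses only its own parity bits and passes on exactly $K$ chains.
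\end{abstract}

\section{Introduction}

In unsourced random access \cite{Pol}, $K$ users share one codebook, and the receiver has to list the messages that were sent. Coded compressed sensing \cite{ACN} cuts each codeword into $n$ sub-blocks and recovers an unordered list of sub-blocks in each time slot. Parity bits are then used to stitch the lists together. Lin, Chang and Chang \cite{LCC} parallelize the stitching by arranging it in a binary tree. Their basic operation is a \emph{merge}, which pairs the fragments in one list with those in another. We ask how many parity bits a merge needs and what success probability they can buy.

For two slots with $P$ parity bits in total, the consistency check of \cite{LCC} has the error bound $K^2 2^{-P}$, which calls for $2\log_2K$ bits. The lower bound in \cite[Proposition 1]{LCC} is zero in this case. Counting the possible observations shows that about $\log_2(K/e)$ bits are necessary. Lancho, Fengler and Polyanskiy \cite{LFP} proved random coding bounds for decoders that must explain every received sub-block, and showed that such decoders improve on the consistency check.

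With a random hash function, a merge is essentially a planted matching problem in a sparse random graph of average degree $K2^{-P}$. For that model, Ding, Wu, Xu and Yang \cite{DWXY} located the threshold for almost perfect recovery at degree one. Exact recovery with high probability is possible if and only if the degree tends to zero \cite{GSXY}. A hypergraph version is studied in \cite{VY}. These results average over the graph, so they do not limit a designed code. Converses for arbitrary designs are known in database alignment, to first order in $\log K$ \cite{CMK}, and in group testing with few tests per item \cite{Geb}. To our knowledge, no earlier result closes the gap between $\log_2(K/e)$ and $\log_2K$ for all codes, or gives the limiting success probability.

Our contributions are the following. Success always means that all messages are recovered, and $K\to\infty$ throughout. For $k\ge2$, put
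\begin{equation}
\Phi_k(c)=\exp\Big(-\sum_{j\ge k}\frac{c^j}{2j}\Big).
\end{equation}
This is zero for $c\ge1$, and $\Phi_2(c)=\sqrt{(1-c)e^c}$ for $c<1$.

\noindent (i) For two slots with known multiplicities, rate $R>1/2$ and $K2^{-P}\to c$, no code has a limiting success probability above $\Phi_k(c)$, where $k$ is the least integer exceeding $1/(2R-1)$. The value $\Phi_2(c)$ is achievable at all these rates, so the threshold is exactly $\log_2K$ parity bits. The bound $\Phi_k(c)$ is attained when $R$ lies in $(3/4,1]$, $(2/3,3/4)$, $(5/8,2/3)$ or $(7/12,3/5)$ (Theorem~\ref{thm:mult}).

\noindent (ii) When identical sub-blocks are reported only once, the optimum is still $\Phi_2(c)$ for $R>3/4$. For $1/2<R<3/4$, it is $e^{-\tau}$ for a different load parameter $\tau$ (Theorem~\ref{thm:set}).

\noindent (iii) Consider a tree of fixed depth in the format of \cite{LCC}, with $2\log_2K+\omega(1)$ information bits per sub-block. If each merge uses only its own parity bits and outputs exactly $K$ chains, the optimum is the product of the values $\Phi_2$ over all merges (Theorem~\ref{thm:tree}). For unrestricted decoders, a fixed even $n\ge4$, $P\ge(n-1)\log_2K$ and sufficiently long sub-blocks, the least error probability has order $K^24^{-P}$ (Theorem~\ref{thm:floor}).

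We view a code as a bipartite graph, whose cycles are the ambiguities of the merge. The link between codes of weight two and graphs without short cycles goes back to Kautz and Singleton \cite{KS}, and alternating cycles are the standard obstruction for planted matchings \cite{DWXY}. Our cycle count is Sidorenko's inequality for even cycles \cite{Sid}, with degenerate walks removed in the manner of Janzer \cite{Jan}. The main difficulty is that a designed code might concentrate its cycles on a few codewords, so that they occur rarely but in large clumps. We show that this cannot help.

\section{The stitching problem}

We begin with two slots. Each user draws a message $(w_0,w_1)\in\{0,1\}^b\times\{0,1\}^b$ independently and uniformly. A \emph{code} is an injective map from messages to pairs of sub-blocks of $b+u$ bits each. Its rate is $b/(b+u)$. It is \emph{systematic} if the sub-block in slot $i$ consists of $w_i$ and $u$ parity bits, which may depend on the whole message.

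There are two natural receivers, corresponding to the two channels of Chang and Wolf \cite{CW}. The \emph{multiset receiver} sees the multiset of sub-blocks in each slot and must output the multiset of messages. The \emph{set receiver} sees only the set of sub-blocks in each slot and must output the set of messages. Let $\Sm$ and $\Ss$ be their largest success probabilities over all codes, systematic or not, and all decoders.

If $b\le u$, one sub-block can hold the entire message and no errors occur. We therefore concentrate on rates above $1/2$. The parameters $b$ and $u$ depend on $K$, and we write
\begin{gather*}
Q=2^{b+u},\quad d=2^{b-u},\quad W=Qd=4^b,\quad z=K/W,\\
c=K4^{-u}=Kd/Q=zd^2 .
\end{gather*}
If the rate tends to $R$, then $\log d/\log Q\to 2R-1$. For comparison with our results, we record the usual counting bound.

\begin{proposition}
$\Sm\le\big(e(1+K/Q)^2/c\big)^K$.
\end{proposition}

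\begin{proof}
There are at most $((Q+K)^K/K!)^2$ observations. Each is decoded to one multiset, whose probability is at most $K!/W^K$. Now use $K!\ge(K/e)^K$ and $Q^2/(WK)=1/c$.
\end{proof}

\section{Stitching two slots}

\subsection{The code graph}

A code is a bipartite graph $G$ with $Q$ vertices on each side, one for each sub-block, and $W$ edges, one for each message. Its average degree is $d$. The users send $K$ independent uniform edges, and the receiver observes their endpoints. Let $C_j(G)$ be the number of cycles of length $2j$ in $G$.

Fix any order of the edges, and give the $i$th edge the weight $1+2^{-i}$. Different edge sets then have different total weights.

\begin{definition}
An edge set $A$ is \emph{heavy} if some edge set $B$ with $|B|=|A|$ has smaller weight and produces the same observation as $A$.
\end{definition}

A cycle splits into two perfect matchings of its vertices, which we call its \emph{halves}. The half with the larger weight is heavy for both receivers. For the set receiver there is a second example. If $e_1e_2e_3e_4$ is a path with four edges, then $\{e_1,e_2,e_4\}$ and $\{e_1,e_3,e_4\}$ have the same set of endpoints, so one of them is heavy.

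\subsection{Parity bits}

We use the following classical graphs \cite{Ben,Sin}. For $r\in\{2,3,5\}$ and each prime power $q$, there is a $(q+1)$-regular bipartite graph of girth $2r+2$ with $V=1+q+\dots+q^r$ vertices on each side. It is the incidence graph of a projective plane, a generalized quadrangle or a generalized hexagon, respectively. Algorithm~\ref{alg:parity} extracts a systematic code from it.

\begin{algorithm}
\caption{Choosing the parity bits}\label{alg:parity}
\noindent{\bf Input} $b$, $u$, and $r\in\{1,2,3,5\}$.

\noindent{\bf Output} A systematic code.

\noindent 1: If $r=1$, choose the $2u$ parity bits of every message independently and uniformly, and stop.

\noindent 2: Take the graph of girth $2r+2$ above, where $q$ is the least power of two with $q^r\ge Q$. Put $\delta=1/\log_2Q$, $\theta=(1-\delta)2^u/V$ and $\lambda=V(q+1)\theta^2$.

\noindent 3: Label the vertices independently. A vertex receives each label $w\in\{0,1\}^b$ with probability $\theta$, and otherwise remains unlabelled.

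\noindent 4: Abort if a label occurs more than $2^u$ times on one side, or if some pair $(w_0,w_1)$ labels the left and right ends of fewer than $(1-\delta)\lambda$ edges.

\noindent 5: On each side, give distinct $u$-bit strings to vertices with the same label. The label and the string form the sub-block of the vertex.

\noindent 6: For each message $(w_0,w_1)$ independently, choose its codeword uniformly among the edges with these labels.
\end{algorithm}

\begin{lemma}\label{lem:code}
Let $r\in\{1,2,3,5\}$. If $r\ge2$, assume that $c=O(1)$ and that the rate tends to $R>1/2$ with $r(2R-1)<1$. Then Algorithm~\ref{alg:parity} aborts with probability $o(1)$. Given that it does not abort, $C_j(G)=0$ for $j\le r$, and
\[
\ex\,C_j(G)\le\frac{((1+\epsilon)d)^{2j}}{2j}\qquad\text{for all }j,
\]
where $\epsilon\to0$ does not depend on $j$.
\end{lemma}

\begin{proof}
Let $r=1$. There are at most $Q^{2j}/(2j)$ possible cycles of length $2j$. Each is present with probability at most $(4^{-u})^{2j}$, since edges belonging to different messages are independent and two edges belonging to the same message exclude each other. As $Q4^{-u}=d$, the bound follows.

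Let $r\ge2$. Since $V=\Theta(Q)$, we have $\lambda=\Theta(q/d)$. By the assumption on $R$, both $\lambda$ and $2^u$ are at least $Q^\gamma$ for some fixed $\gamma>0$. A given label is used too often with probability $\exp(-\Omega(\delta^22^u))$, by the Chernoff bound. The number $X$ of edges with a given pair of labels has mean $\lambda$. The expected number of ordered pairs of distinct such edges with a common vertex is $\xi=2V(q+1)q\theta^3\le2\lambda^2/(V\theta)$. Janson's inequality \cite{Janson} gives
\[
\pr(X\le(1-\delta)\lambda)\le e^{-\delta^2\lambda^2/(2\lambda+2\xi)}=e^{-\Omega(\delta^2Q^\gamma)}.
\]
A union bound over $O(Q^2)$ events proves the first claim.

The graph in Step 2 has no cycle of length at most $2r$, so a path with $r$ edges is determined by its ends. Traverse a cycle of length $2j$ from a left vertex. There are at most $V(q+1)q^{2j-r-1}$ choices for the first $2j-r$ edges, and they determine the rest. The graph thus has at most $(1+o(1))q^{2j}/(2j)$ such cycles, uniformly in $j$.

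All vertices of a given cycle are labelled with probability $((1-\delta)Q/V)^{2j}$. For any labelling that passes Step 4, all its edges are then chosen with probability at most $((1-\delta)\lambda)^{-2j}$. Since $qQ/(V\lambda)\le d/(1-\delta)^2$, the bound follows.
\end{proof}

\subsection{The stitching algorithm}

Algorithm~\ref{alg:merge} follows the consistency check by an optimization step. This step is a transportation problem for the multiset receiver and an edge cover problem for the set receiver. The candidates may be renumbered $1,2,\dots$ in their original order, because this does not change which of two edge sets of equal size weighs more. Apart from at most $K^2$ evaluations of the encoder, a systematic code is therefore decoded in time polynomial in $K$ and the sub-block length.

\begin{algorithm}
\caption{Merging two lists}\label{alg:merge}
\noindent{\bf Input} The two received lists and the code $G$.

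\noindent{\bf Output} A list of messages.

\noindent 1: Find all edges of $G$ with both ends in the received lists. These are the candidates.

\noindent 2: Output a multiset (or, for the set receiver, a set) of candidates that reproduces the observation and has the least total weight.
\end{algorithm}

\begin{lemma}\label{lem:harris}
Let $y=(K+K^{2/3})/W<1$. For any family $\cA$ of nonempty edge sets, the probability that no member of $\cA$ is contained in the set of sent edges is at least
\[
\exp\Big(-\frac1{1-y}\sum_{A\in\cA}y^{|A|}\Big)-o(1),
\]
where the $o(1)$ term depends only on $K$.
\end{lemma}

\begin{proof}
Replace $K$ by a Poisson number of users with mean $K+K^{2/3}$. This number is at least $K$ with probability $1-o(1)$, and extra users only make the event less likely. The edges are now sent independently, each with probability at most $y$. Decreasing events are positively correlated by Harris's inequality \cite{Har}, so the probability is at least $\prod_A(1-y^{|A|})$. Finally, $1-x\ge e^{-x/(1-y)}$ for $0\le x\le y$.
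\end{proof}

\begin{lemma}\label{lem:ach}
Under the assumptions of Lemma~\ref{lem:code}, suppose that $z\to0$ and $c\to c_0<1$. For the multiset receiver and any order of the edges, Algorithm~\ref{alg:merge} succeeds with probability at least $\Phi_{r+1}(c_0)-o(1)$, averaged over the code of Algorithm~\ref{alg:parity}.
\end{lemma}

\begin{proof}
Suppose that another multiset with the same endpoints weighs no more than the one that was sent. Their difference has net degree zero at every vertex. It is therefore a sum of cycles, each with one half among the sent edges and the other half in the competitor. For at least one of these cycles, the sent half is the heavy one.

So the algorithm succeeds unless the heavy half of some cycle is sent. Apply Lemma~\ref{lem:harris} to these halves and average over the code by Jensen's inequality. By Lemma~\ref{lem:code}, $\ex\sum_jy^jC_j(G)\le\sum_{j>r}c_0^j/(2j)+o(1)$.
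\end{proof}

\subsection{Analysis}

We now bound the performance of an arbitrary code. We use the following form of the Chen--Stein theorem \cite[Theorem 1]{AGG}. Let $N=\sum_\alpha I_\alpha$ be a sum of indicators, each depending on some of a collection of independent variables. Write $\alpha\sim\beta$ if the two indicators share a variable. Then
\begin{equation}\label{eq:agg}
|\pr(N=0)-e^{-\ex N}|\le\beta_1+\beta_2,
\end{equation}
where $\beta_1=\sum_{\alpha\sim\beta}\ex I_\alpha\ex I_\beta$ and $\beta_2=\sum_{\alpha\sim\beta,\,\alpha\ne\beta}\ex I_\alpha I_\beta$.

Let $\cA$ be a family of distinct heavy sets, each of size at most a constant $L$. An \emph{occurrence} of $A\in\cA$ is an assignment of the edges of $A$ to distinct users who send them. Let $N$ be the total number of occurrences, and put
\[
\mu=\sum_{A\in\cA}z^{|A|},\qquad
\kappa=\max_{S\neq\emptyset}\ \sum_{A\in\cA,\ A\supsetneq S}z^{|A|-|S|}.
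\]
Here $S$ ranges over edge sets. The quantity $\kappa$ measures clumping.

\begin{lemma}\label{lem:heavy}
Suppose that $z\to0$. The following hold for every decoder.

\noindent (i) If $\mu\to\infty$ and $\kappa=O(1)$, the success probability tends to zero.

\noindent (ii) If $\mu=O(1)$ and $\kappa\to0$, then $\pr(N=0)=e^{-\mu}+o(1)$, and the success probability is at most $e^{-\mu}+o(1)$.

\noindent (iii) If $\mu\to0$ and $\kappa\to0$, the error probability is at least $(1-o(1))\mu$.
\end{lemma}

\begin{proof}
It suffices to consider the maximum a posteriori (MAP) decoder that breaks ties in favour of smaller weight. Fix a lighter partner $B$ for each $A\in\cA$. Call an occurrence \emph{clean} if no other user sends an edge of $A\cup B$. Given a clean occurrence, replacing $A$ by $B$ yields a multiset (or set) of messages with the same probability, the same observation and smaller weight. Hence the decoder errs. The expected number of occurrences that are not clean is at most $2Lz\mu$.

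We have $\ex N=(1-O(1/K))\mu$ and $\beta_1\le L^2\mu^2/K$. Consider two different occurrences, of $A$ and $A'$, that share some users. The shared users send a nonempty set $S\subseteq A\cap A'$. Since the members of $\cA$ are distinct, $S$ is a proper subset of $A$ or of $A'$. For given $A,A',S$, the expected number of such pairs is at most $z^{|A|+|A'|-|S|}$. Therefore $\beta_2\le2^{L+1}\mu\kappa$.

In case (i), $\operatorname{Var}N\le\mu+\beta_2=O(\mu)$. With probability $1-o(1)$ there are more than $\mu/2$ occurrences, and fewer than $\mu/2$ of them fail to be clean. Case (ii) follows from (\ref{eq:agg}). In case (iii), $\pr(N\ge1)\ge\ex N-\ex N(N-1)\ge\ex N-\mu^2-\beta_2$, and we subtract $2Lz\mu$.
\end{proof}

To apply this lemma we need bounded degrees. Fix an integer $D\ge1$, and put
\[
\Delta=Dd,\qquad \rho=D/(D+1).
\]
Split every vertex $x$ of $G$ into $\lceil\deg(x)/\Delta\rceil$ copies, and distribute its edges among them so that no copy has more than $\Delta$. The resulting \emph{split graph} $G'$ has the same $W$ edges, and at most $Q+W/\Delta=Q/\rho$ vertices on each side. Edge sets with the same endpoints in $G'$ also have the same endpoints in $G$. Cycles and paths of $G'$ therefore give heavy sets for the original code.

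For a subgraph $H$ of $G'$, let $\Lambda(H)\le\Delta^2$ be the largest number of walks with three edges between two given vertices. For $a\ge1$, two vertices of $H$ are joined by at most
\begin{equation}\label{eq:walk}
\Delta^{2a-2}\Lambda(H)
\end{equation}
walks with $2a+1$ edges.

Suppose that a half of a cycle of length $2j$ contains a given set $S$ with $1\le|S|<j$. There are $O(1)$ ways to place $S$ on the cycle. The gaps between its edges are walks of lengths $2a+1$, where the numbers $a\ge0$ add up to $j-|S|$. By (\ref{eq:walk}), there are $O(\Delta^{2(j-|S|)-2}\Lambda(H))$ such cycles. If $c=O(1)$, then $z\Delta^2=O(1)$, and any family of heavy halves of cycles of bounded length in $H$ satisfies
\begin{equation}\label{eq:kappa}
\kappa=O(z\Lambda(H))=O(c).
\end{equation}

\begin{lemma}\label{lem:cycles}
Let $H$ be a bipartite graph with at most $Q'$ vertices on each side, $Q'd'$ edges and maximum degree $O(d')$. If $j\ge2$ is fixed and $(d')^j/Q'\to\infty$, then $C_j(H)\ge(1-o(1))(d')^{2j}/(2j)$.
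\end{lemma}

\begin{proof}
Let $\mathbf A$ be the adjacency matrix, and let $t_j=\operatorname{tr}\mathbf A^{2j}$ be the number of closed walks of length $2j$. The spectrum is symmetric and the largest eigenvalue is at least $d'$, so $t_j\ge2(d')^{2j}$.

By the spectral theorem, $\mathbf A^{2a}(x,x)$ is log-convex in $a$. For $1\le a<j$, the number of closed walks that repeat a vertex at two prescribed positions $2a$ apart is thus
\begin{align*}
\sum_x\mathbf A^{2a}(x,x)\mathbf A^{2j-2a}(x,x)
&\le\sum_x\mathbf A^{2}(x,x)\mathbf A^{2j-2}(x,x)\\
&=O(d't_{j-1}).
\end{align*}
H\"older's inequality gives $t_{j-1}\le(2Q')^{1/j}t_j^{1-1/j}\le(2Q')^{1/j}t_j/(d')^2$. So only $o(t_j)$ closed walks repeat a vertex. Each cycle accounts for $4j$ of the others.
\end{proof}

The next lemma removes the clumps without losing the cycles that Lemma~\ref{lem:cycles} guarantees.

\begin{lemma}\label{lem:family}
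Suppose that the rate tends to $R>1/2$ and that $c\to c_0\in(0,\infty)$. Let $k$ be the least integer exceeding $1/(2R-1)$, and fix $D$ and $L\ge k$. Consider codes and decoders whose success probability for the multiset receiver is bounded away from zero. Then $G'$ has a subgraph $H$ with $\Lambda(H)=o(d^2)$, and there is a family $\cA$ of heavy halves of cycles of $H$, of length at most $2L$, such that $\kappa\to0$, $\mu=O(1)$ and
\begin{equation}\label{eq:mu}
\mu\ge\sum_{j=k}^L\frac{(\rho^2c_0)^j}{2j}-o(1).
\end{equation}
\end{lemma}

\begin{proof}
Note that $d\to\infty$ and $z=c/d^2\to0$. A set of $j$ edges is a half of at most $j!$ cycles. If $z^jC_j(G')$ were unbounded for some $j\le L$, then (\ref{eq:kappa}) and Lemma~\ref{lem:heavy}(i) would make the success probability tend to zero along a subsequence. Hence
\begin{equation}\label{eq:few}
C_j(G')=O(d^{2j}),\qquad 2\le j\le L.
\end{equation}

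Let $H$ be obtained by deleting every vertex that lies on more than $d^3/\sqrt K$ cycles of length four. By (\ref{eq:few}), we delete $O(d\sqrt K)$ vertices and $O(d^2\sqrt K)$ edges. As $W=Kd^2/c$, the graph $H$ keeps $(1-o(1))W$ edges.

The number of walks with three edges between two vertices on opposite sides equals the number $f$ of edges between their neighbourhoods. These neighbourhoods have at most $\Delta$ vertices each. By two applications of the Cauchy--Schwarz inequality, they contain at least $f^4/\Delta^4$ closed walks of length four that start on the left. At most $2\Delta^3$ of these walks repeat a vertex, and at most $4\Delta d^3/\sqrt K$ traverse a cycle. Therefore $f^4=o(d^8)$ uniformly, and $\Lambda(H)=o(d^2)$.

For $k\le j\le L$ we have $d^j/Q\to\infty$. Lemma~\ref{lem:cycles}, with $Q'=Q/\rho$, gives $C_j(H)\ge(1-o(1))(\rho d)^{2j}/(2j)$.

Few of these cycles have a chord. A cycle with a chord is specified by a cycle of length $2a$ with $2\le a<j$, one edge of that cycle, and a walk with $2(j-a)+1$ edges between the ends of that edge. By (\ref{eq:walk}) and (\ref{eq:few}), their number is at most
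\[
\sum_{a=2}^{j-1}2a\,C_a(H)\,\Delta^{2(j-a)-2}\Lambda(H)=o(d^{2j}).
\]

Let $\cA$ consist of the heavy halves of the chordless cycles of $H$ with lengths from $2k$ to $2L$. A chordless cycle is determined by its vertices, so these halves are distinct. This proves (\ref{eq:mu}). Finally, $\mu=O(1)$ by (\ref{eq:few}), and $\kappa\to0$ by (\ref{eq:kappa}).
\end{proof}

\begin{theorem}\label{thm:mult}
Suppose that $b/(b+u)\to R\in(1/2,1]$ and $K4^{-u}\to c_0\in[0,\infty)$. Let $k$ be the least integer exceeding $1/(2R-1)$. Then
\[
\Phi_{r+1}(c_0)\le\liminf\Sm\le\limsup\Sm\le\Phi_k(c_0)
\]
for $r=1$ and for every $r\in\{2,3,5\}$ with $r(2R-1)<1$. The lower bounds are attained by systematic codes and Algorithm~\ref{alg:merge}. In particular, $\Sm\to0$ if and only if $c_0\ge1$, and
\[
\lim\Sm=\begin{cases}
\Phi_2(c_0),&3/4<R\le1,\\
\Phi_3(c_0),&2/3<R<3/4,\\
\Phi_4(c_0),&5/8<R<2/3,\\
\Phi_6(c_0),&7/12<R<3/5.
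\end{cases}
\]
\end{theorem}

\begin{proof}
The lower bounds are trivial for $c_0\ge1$, and otherwise follow from Lemma~\ref{lem:ach}. The upper bound is trivial for $c_0=0$. For $c_0>0$, take a subsequence along which $\Sm$ has a positive limit; if there is none, we are done. By Lemmas~\ref{lem:family} and~\ref{lem:heavy}(ii), that limit is at most $\exp(-\sum_{j=k}^L(\rho^2c_0)^j/(2j))$. Now let $D$ and $L$ tend to infinity. On the four listed intervals, $r=k-1$ is admissible.
\end{proof}

The multiset receiver can simulate extra users and discard them afterwards, so $\Sm$ is nonincreasing in $K$. Hence $\Sm\to0$ also when $c\to\infty$, provided that $u\to\infty$ and $R>1/2$.

\subsection{Identical sub-blocks}

At rates below $3/4$, hiding the multiplicities changes the number of users that a merge can support. The relevant load is then
\[
\tau=K^32^{-b-3u}=K^3d/Q^2=z^3Qd^4 .
\]

\begin{theorem}\label{thm:set}
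Suppose that $b/(b+u)\to R$.

\noindent (i) If $R>3/4$ and $c\to c_0\in[0,\infty)$, then $\Ss\to\Phi_2(c_0)$.

\noindent (ii) If $1/2<R<3/4$ and $\tau\to\tau_0\in(0,\infty)$, then $\Ss\to e^{-\tau_0}$.

\noindent In both cases the limit is attained by a systematic code and Algorithm~\ref{alg:merge}.
\end{theorem}

\begin{proof}
(i) Here $K^2/Q=c^2Q/d^2\to0$. The messages are distinct with probability $1-o(1)$, so $\Ss\le\Sm+o(1)$. For the random code with $r=1$, two users share a sub-block with probability $O(1/Q)$. With probability $1-o(1)$ all multiplicities are therefore one, and the two versions of Algorithm~\ref{alg:merge} agree. Apply Theorem~\ref{thm:mult} and Lemma~\ref{lem:ach}.

(ii) In this range $d\to\infty$ and $c^3=\tau d^2/Q\to0$.

\emph{Upper bound.} Pass to a subsequence on which the success probability is bounded away from zero. As in Lemma~\ref{lem:family}, $z^2C_2(G')=O(1)$.

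A graph with $V'$ vertices and $W$ edges has at least $V'(2W/V')^4$ walks with four edges. This is Jensen's inequality for the spectral measure of the all-ones vector. In $G'$ we have $V'\le2Q/\rho$, and only $O(Q\Delta^3)$ of these walks repeat a vertex. So the number of paths with four edges is at least $(1-o(1))\rho^3Qd^4$, and it is $O(Qd^4)$.

Let $\cA$ be the family of their heavy sets. Each has the form $\{xy_1,xy_2,x'y_3\}$, and the remaining edge of its path is $x'y_1$ or $x'y_2$. If both choices are available, then $xy_1x'y_2$ is a cycle. Such sets contribute $O(z^3C_2(G')\Delta)=O(c/d)$ to $\mu$. Hence $\rho^3\tau_0-o(1)\le\mu=O(1)$.

One given edge lies on $O(\Delta^3)$ of the paths, and two given edges lie on $O(\Delta^2)$. Thus $\kappa=O(z^2\Delta^3+z\Delta^2)=O(c)\to0$. Apply Lemma~\ref{lem:heavy}(ii), and let $D\to\infty$.

\emph{Lower bound.} In the random code with $r=1$, each degree is binomial with mean $d=Q^{\Omega(1)}$. By the Chernoff bound, Lemma~\ref{lem:code} and Markov's inequality, we may fix a code with maximum degree $(1+o(1))d$ and $\sum_jz^jC_j(G)=o(1)$.

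Call two users \emph{tied} if they share a sub-block. Call them \emph{linked} if an edge of $G$ joins a sub-block of one to a sub-block of the other. Given the message of one user, these events have probabilities $O(1/Q)$ and $O(d/Q)$. The links divide the users into components, on which Algorithm~\ref{alg:merge} acts separately. By union bounds, each of the following events has probability $o(1)$.

\noindent (a) A component with at least four users contains a tie. Growing a tree on four users from the tied pair gives the bound $O(K^4d^2/Q^3)=O(\tau c)$.

\noindent (b) A user is tied to two others, or two users with the same message are linked to a third. The bound is $O(K^3/Q^2)=O(\tau/d)$.

\noindent (c) A half of some cycle is sent. The bound is $2\sum_jz^jC_j(G)$.

Suppose that none of these events occurs. An edge cover of least weight has the fewest possible edges. In a component without ties it is a perfect matching, which is unique by (c). A component consisting of two tied users has only one edge cover.

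In the remaining case, the sent edges of the component are $\{xy_1,xy_2,x'y_3\}$, and a smallest cover has exactly one edge at each $y_i$. If it used $xy_3$, it would also use $x'y_1$ or $x'y_2$, contrary to (c). So a different smallest cover moves exactly one of $y_1,y_2$ from $x$ to $x'$. An error therefore requires that the heavy set of a path with four edges is sent. There are at most $(1+o(1))Qd^4$ such paths, and Lemma~\ref{lem:harris} completes the proof.
\end{proof}

\section{Hierarchical stitching}

\subsection{Merging without lists}

We now take $n=2^M$ slots in the format of \cite{LCC}. Each sub-block has $b$ independent uniform information bits, and $u_m$ parity bits of level $m$ for $0\le m<M$. A node $v$ at level $m$ of the complete binary tree covers $2^{M-m}$ slots. The level-$m$ parity bits in these slots are an arbitrary function $h_v$ of the information bits in the same slots. Thus $v$ carries a systematic two-slot code with parameters $b2^{M-m-1}$ and $u_m2^{M-m-1}$.

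A stitching algorithm is \emph{list-free} if each node $v$ receives $K$ chains from each child and pairs them into exactly $K$ chains. The pairing rule is an arbitrary function of the two unordered lists of information bits and level-$m$ parity bits. As in \cite{LCC}, the parity bits of the ancestors of $v$ are passed on unread. The algorithm of \cite{LCC} differs in that it keeps surplus candidates.

The merges in a tree act on the same messages, so a designer could try to make their failures coincide. The next lemma rules this out. It is stated in the two-slot notation.

\begin{lemma}\label{lem:indep}
Under the assumptions of Theorem~\ref{thm:mult}, consider a systematic code and any decoder for the multiset receiver. Let $\cL$ be the pair formed by the multiset of the users' strings $w_0$ and the multiset of their strings $w_1$. Every event $\Gamma$ determined by $\cL$ satisfies
\[
\pr(\Gamma\text{ and success})\le\pr(\Gamma)\,\Phi_k(c_0)+o(1).
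\]
\end{lemma}

\begin{proof}
We may assume that $c_0>0$ and, along a subsequence, that the left side is bounded away from zero. Take $H$ and $\cA$ from Lemma~\ref{lem:family}. Since the observation determines $\Gamma$, the MAP decoder also maximizes the left side. By the proof of Lemma~\ref{lem:heavy}, the left side is at most $\pr(\Gamma\cap\{N=0\})+o(1)$. It is enough to prove that
\begin{equation}\label{eq:var}
\operatorname{Var}\pr(N=0\mid\cL)\to0.
\end{equation}
Indeed, we then have $\pr(\Gamma\cap\{N=0\})=\pr(\Gamma)e^{-\mu}+o(1)$, and we can let $D,L\to\infty$ in (\ref{eq:mu}).

Form a second sample of messages by pairing the $K$ strings $w_0$ with the $K$ strings $w_1$ according to an independent uniform permutation $\sigma$. Let $N'$ count the occurrences in this sample. Given $\cL$, the variables $N$ and $N'$ are independent and identically distributed. By Lemma~\ref{lem:heavy}(ii), (\ref{eq:var}) therefore follows from $\pr(N+N'=0)=e^{-2\mu}+o(1)$.

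Condition on $\sigma$, and apply (\ref{eq:agg}) with the $2K$ strings as the independent variables. We have $\beta_1=O(1/K)$, and pairs of occurrences in the same sample contribute $o(1)$ to $\beta_2$. It remains to bound the mixed pairs, averaged over $\sigma$.

Condition on a particular occurrence in the first sample. Consider occurrences in the second sample that come from a cycle of length $2j$ and share exactly $t\ge1$ strings with it. There are $O(1)$ ways to place the shared strings on the cycle. Each placement prescribes the information bits of $t$ vertices.

On each side, at most $2^u+2^b/\Delta\le2^{u+1}$ vertices of $H$ have given information bits. Moreover, \emph{a vertex has at most one neighbour with given information bits}, because each message has only one codeword. Going around the cycle from a prescribed vertex, we find at most $2^{u+1}\Delta^{2j-t}$ possible cycles. For $t=1$, (\ref{eq:walk}) improves this to $2^{u+1}\Delta^{2j-3}\Lambda(H)=o(2^u\Delta^{2j-1})$.

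The other $2j-t$ strings can be selected in at most $K^{2j-t}$ ways. They have the required values with probability $2^{-b(2j-t)}$, and $\sigma$ makes the required $j$ pairs with probability $O(K^{-j})$. Since $2^u=\Theta(\sqrt K)$ and $\Delta2^{-b}=\Theta(1/\sqrt K)$, the expected number of these occurrences is
\[
O\big(2^u(\Delta2^{-b})^{2j-t}K^{j-t}\big)=O(K^{(1-t)/2}),
\]
with an additional factor $o(1)$ when $t=1$. The mixed pairs thus contribute $o(\mu)=o(1)$.
\end{proof}

\begin{theorem}\label{thm:tree}
Fix $M$. Suppose that $2^b/K^2\to\infty$ and that $K2^{-u_m2^{M-m}}\to c_m\in[0,\infty)$ for $0\le m<M$. The largest success probability of list-free stitching, over all functions $h_v$ and all pairing rules, tends to
\[
\prod_{m=0}^{M-1}\Phi_2(c_m)^{2^m}.
\]
\end{theorem}

\begin{proof}
With probability $1-o(1)$, the $K$ strings of information bits in each slot are distinct. Call such messages \emph{separated}. Let $E_v$ be the event that the rule at $v$ returns the true multiset when it is given the true fragments. A chain is never taken apart once it is formed. For separated messages, the algorithm therefore succeeds if and only if all the events $E_v$ occur.

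Let $F_v$ be the intersection of these events over the subtree of $v$, with $F_v$ the sure event at a leaf. Suppose that $v$ is at level $m$ and has children $v_0,v_1$. The event $F_{v_i}$ is determined by the multiset of information strings under $v_i$. In particular, $F_{v_0}$ and $F_{v_1}$ are independent. If $c_m>0$, the code at $v$ has $\log_2K+O(1)$ parity bits and at least $4\log_2K$ information bits. Every subsequential limit of its rate is then at least $4/5$, so $k=2$. Lemma~\ref{lem:indep}, with $\Gamma=F_{v_0}\cap F_{v_1}$, gives
\[
\pr(F_v)\le\pr(F_{v_0})\pr(F_{v_1})\Phi_2(c_m)+o(1).
\]
This is also true for $c_m=0$. The upper bound follows by induction.

For the lower bound we may assume that all $c_m<1$. At each node independently, take a uniformly random function $h_v$ and a uniformly random order of the messages, and use Algorithm~\ref{alg:merge}. Given the users' messages, the events $E_v$ are independent. The conditional probability of $E_v$ is the same for all separated messages, since renaming the left and right information strings preserves the distribution of $h_v$ and of the order. By Lemma~\ref{lem:ach}, this probability is at least $\Phi_2(c_m)-o(1)$. Some choice of functions and orders does at least as well as the average.
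\end{proof}

\subsection{Arbitrary decoders}

The two-slot analysis also limits codes and decoders that ignore the tree. Consider any injective encoding of $nb$ uniform information bits into $n$ sub-blocks of $b+u$ bits, and let $P=nu$.

\begin{theorem}\label{thm:floor}
Fix an even $n\ge4$. Suppose that $P\ge(n-1)\log_2K$ and $b-2P\to\infty$. For either receiver, the least error probability $\varepsilon^*$ over all codes and decoders satisfies
\[
\big(\tfrac14-o(1)\big)K^24^{-P}\le\varepsilon^*\le\big(2^{n-2}+o(1)\big)K^24^{-P}.
\]
\end{theorem}

\begin{proof}
Give the receiver the correctly stitched first halves and the correctly stitched second halves of the codewords. This leaves a two-slot problem with $c=K2^{-P}\to0$ and $d^2/Q=2^{n(b-3u)/2}\to\infty$. By Lemma~\ref{lem:cycles}, its split graph has at least $(1-o(1))(\rho d)^4/4$ cycles of length four. Their heavy halves are distinct. Choose a subfamily with $\mu=(1+o(1))\rho^4c^2/4$. By (\ref{eq:kappa}), $\kappa\to0$. Lemma~\ref{lem:heavy}(iii) gives the lower bound when we let $D\to\infty$.

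The upper bound is a standard union bound for joint decoding, as in \cite{LFP}. Choose all $P$ parity bits of each message uniformly at random, and search for a stitching into $K$ codewords. The messages fail to be separated with probability at most $nK^22^{-b}=o(K^24^{-P})$.

For separated messages, a wrong stitching rearranges the sub-blocks of some $t\ge2$ users into $t$ new chains. All of these are codewords with probability $2^{-Pt}$. The case $t=2$ contributes at most $\binom K2 2^{n-1}4^{-P}$. Since $K2^{-P}\le K^{-(n-2)}$, the other cases contribute at most
\[
\sum_{t=3}^K\binom Kt(t!)^{n-1}2^{-Pt}
\le K^24^{-P}\sum_{t=3}^K\Big(\frac{t!}{K^{t-2}}\Big)^{n-2}.
\]
The last sum is $O(1/K)$.
\end{proof}

The error bound in \cite{LCC} is a multiple of $K^22^{-u_0n}$, where $u_0n\le P$. In the range of Theorem~\ref{thm:floor}, the factor $2^{-u_0n}$ can thus be improved to $4^{-P}$ and no further.

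As a numerical example, give a two-slot merge $\log_2K+1$ parity bits, so that $c=1/2$. For the multiset receiver, the optimal limits on the four intervals of Theorem~\ref{thm:mult} are about $0.908$, $0.966$, $0.987$ and $0.998$. With one parity bit fewer, the limit is zero at every rate above $1/2$.

Our codes are random tables, and we have not given a compact description of them. We have not considered the per-user error probability. At the rates not covered by the four intervals, Theorem~\ref{thm:mult} determines the threshold but leaves a gap in the limiting probability for $0<c<1$. To close it by our construction on $(3/5,5/8)$, one would need graphs of girth ten as dense as those predicted by Erd\H{o}s's girth conjecture.

\end{document}
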